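# Simplifying the Steepness Bound for GAN Generators — Bounded Priors and Unbounded Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator that transports a truncated Gaussian prior to a Gaussian mixture must have a large Jacobian. The main steepness theorem of *Magnifying the Three Phases of GAN Training* quantifies this by a lower bound exponential in the squared spread of the modes. We prove that theorem with one application of the mean value theorem. The proof needs no injectivity, change of variables or determinant, and it shows that the steepness is in fact infinite. Because this argument uses the tails of the mixture, we add a short pointwise estimate that also finds a steep point between two modes, even for an untruncated prior. An example shows that the original bound cannot, in general, be attained between the modes.

## 1 Introduction

Generative Adversarial Networks (GANs) produce samples by applying a generator to a simple latent distribution (Goodfellow et al., 2014). When the data have separated modes, a continuous generator must either cross the gaps quickly or place samples inside them.

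Anonymous (n.d.), hereafter the *source paper*, measures the speed of this crossing by *steepness*, the supremum of the absolute values of the entries of the Jacobian. Its main result on this quantity is Theorem 4.2, proved there as Theorem D.5, which gives an explicit lower bound in every dimension. We call it the *steepness theorem*.

Two lines of research bear on this result. One derives large derivatives from the scarcity of mass between modes, usually through isoperimetric inequalities (Tanielian et al., 2020; Salmona et al., 2022; Tam et al., 2026). The other compares the tails of the prior and the target (Jaini et al., 2020; Huster et al., 2021). Our proof belongs to the second line. Its idea, that Lipschitz maps send bounded distributions to bounded distributions, is classical and is recorded for GANs by Huster et al. (2021, Proposition 1). Our observation is that this idea alone proves the steepness theorem. Appendix A gives further comparisons.

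### 1.1 Motivation

The source paper factors the generator through the unit cube and applies a change-of-variables formula on the pieces where it is injective. It then selects a point of low target density and converts a determinant bound into an entrywise bound.

All of these steps can be omitted. The prior lives on a ball, so a generator of finite steepness has bounded range. A Gaussian mixture is not concentrated on any bounded set. Table 1 compares the two arguments.

Table 1: Two routes to the steepness theorem.

| | **Source paper** | **This paper** |
|---|---|---|
| Regularity | $C^1$ and piecewise injective | Differentiable |
| Tools | CDF transform, piecewise change of variables, density estimate, Hadamard's inequality | Mean value theorem |
| Conclusion | $\mathcal S(g)>M$ | $\mathcal S(g)=\infty>M$ |

### 1.2 Our Contributions

We make three contributions.

**A four-sentence proof of the steepness theorem at full strength.** The statement is in section 3 and the proof is in appendix B.1. It depends on no other result of this paper or of the source paper.

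**A pointwise bound that locates the steepness.** In sections 4.1 and 4.2, we obtain the finite exponential bound by a second short argument. We deduce a bound between modes that is uniform in the truncation radius, as well as the source paper's one-dimensional theorem.

**An explanation of why the tails must enter.** In section 4.3, we give an admissible generator whose derivative stays far below the stated bound over the whole convex hull of the modes.

## 2 Preparatory Work

We fix notation in section 2.1 and explain how we read the original statement in section 2.2.

### 2.1 What Does the Generator Transport?

Let $\mathcal B_r\subset\mathbb R^n$ be the open ball of radius $r>0$ about the origin. The prior $\nu$ is $\mathcal N(\mathbf 0,\boldsymbol I_n)$ conditioned on $\mathcal B_r$, and $p$ denotes its density. The radius is finite unless we explicitly allow $r=\infty$, which gives the standard Gaussian.

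Given modes $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathbb R^n$ and a bandwidth $h>0$, the target $\hat\mu$ has density

$$\hat f(\boldsymbol y)=\frac{1}{Nh^n\pi^{n/2}}\sum_{i=1}^N\exp\Big(-\frac{\|\boldsymbol y-\boldsymbol x_i\|_2^2}{h^2}\Big).$$

**Definition 2.1.** *The steepness of a differentiable map $g\colon\mathcal B_r\to\mathbb R^n$ is*

$$\mathcal S(g)=\sup_{\boldsymbol z\in\mathcal B_r}\|J_g(\boldsymbol z)\|_{\max},\qquad\text{where }\|J\|_{\max}=\max_{j,k}|J_{jk}|.$$

**Assumption 2.1.** *The map $g\colon\mathcal B_r\to\mathbb R^n$ is differentiable and $g_\#\nu=\hat\mu$. That is, $\nu(g^{-1}(A))=\hat\mu(A)$ for every Borel set $A$.*

### 2.2 Reading the Original Statement

The steepness theorem asserts that if $g$ is also continuously differentiable and piecewise injective, then $\mathcal S(g)>M$, where

$$M=\delta\, h^{1/n}\sqrt{\frac{\pi}{n}}\;\max_{1\le i\le N}\exp\Big(\frac{\|\bar{\boldsymbol x}-\boldsymbol x_i\|_2^2}{nh^2}\Big),\qquad \delta=\frac{e^{-r^2/2}}{\sqrt{2\pi}}. \tag{1}$$

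Three details of the printed statement need comment.

- The condition $g_\#\nu=\hat\mu$ is implicit there. It is the subject of the surrounding section and is used in the proof. Without it, a constant map is a counterexample.
- The printed density has $h$ in place of $h^n$, and so has total mass $h^{n-1}$. It is a probability density exactly when $n=1$ or $h=1$, and then it equals ours. Our setting therefore contains the printed one.
- The printed center is $\bar{\boldsymbol x}=\sum_i\boldsymbol x_i/n$, where $\sum_i\boldsymbol x_i/N$ is presumably meant. Our results hold under both readings.

## 3 The Global Bound — Infinite Steepness

The following is our main result. Its proof is in appendix B.1.

**Theorem 3.1.** *Let $r<\infty$ and let $g$ satisfy assumption 2.1. Then $\mathcal S(g)=\infty$. In particular, $\mathcal S(g)>M$ for the constant $M$ in (1).*

The only estimate required is that each coordinate of $g$ stays within $nr\,\mathcal S(g)$ of its value at the origin. The number of modes, their positions and the bandwidth play no role. Thus the hypotheses of the steepness theorem force infinite steepness even when there is a single mode. To see the effect of mode separation, one has to examine the Jacobian at individual points.

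## 4 The Local Bound — Locating the Steepness

This section is not needed for theorem 3.1. It shows that the exponential dependence in (1) also has a short explanation, and that such a dependence persists without truncation. Write

$$d(\boldsymbol y)=\min_{1\le i\le N}\|\boldsymbol y-\boldsymbol x_i\|_2$$

for the distance to the nearest mode. The proofs are in appendices B.2 to B.5.

### 4.1 Steepness Away From the Modes

A small latent ball cannot carry more mass than a set containing its image. Wherever the target density is low, the generator must therefore expand volume.

**Proposition 4.1.** *Let $0<r\le\infty$ and let $g$ satisfy assumption 2.1. For every $\boldsymbol z\in\mathcal B_r$,*

$$\|J_g(\boldsymbol z)\|_{\max}\ \ge\ \frac{h}{\sqrt{2n}}\exp\Big(\frac{d(g(\boldsymbol z))^2}{nh^2}-\frac{\|\boldsymbol z\|_2^2}{2n}\Big). \tag{2}$$

To recover (1), let $r<\infty$ and put $D=\max_i\|\bar{\boldsymbol x}-\boldsymbol x_i\|_2$. The set $\{d\ge D\}$ has positive $\hat\mu$-measure, so its preimage has positive $\nu$-measure. At every point of this preimage, (2) and $\|\boldsymbol z\|_2<r$ give

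$$\|J_g(\boldsymbol z)\|_{\max}>\delta\,h\sqrt{\frac\pi n}\,\exp\Big(\frac{D^2}{nh^2}\Big).$$

The right side equals $M$ whenever the printed density is a probability density. Otherwise it is $M$ with the factor $h^{1/n}$ replaced by $h$, as the normalization requires.

### 4.2 Steepness Between the Modes

The central part of the latent space is connected and carries more than half of the mass. At most half of the target mass is closest to any one mode. Hence some central latent point is sent to a point with two nearest modes.

**Proposition 4.2.** *Let $0<r\le\infty$, $N\ge2$ and $\Delta=\min_{i\ne j}\|\boldsymbol x_i-\boldsymbol x_j\|_2>0$. If $g$ satisfies assumption 2.1, then there is $\boldsymbol z\in\mathcal B_r$ with $\|\boldsymbol z\|_2^2\le2n$ such that $g(\boldsymbol z)$ has at least two nearest modes and*

$$\|J_g(\boldsymbol z)\|_{\max}\ \ge\ \frac{h}{e\sqrt{2n}}\exp\Big(\frac{\Delta^2}{4nh^2}\Big). \tag{3}$$

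The constant $M$ tends to zero as $r\to\infty$, whereas the bound (3) does not depend on $r$. In dimension one, we can also name a steep point of the monotone generator. Let $\Phi$ be the standard Gaussian cumulative distribution function (CDF).

**Corollary 4.1.** *Let $N\ge2$ and $\mu_1<\dots<\mu_N$. Let $\Psi$ be the CDF of $\frac1N\sum_i\mathcal N(\mu_i,\sigma^2)$, and put $q=\Phi^{-1}(1-1/N)$. Then $g=\Psi^{-1}\circ\Phi$ satisfies, at the preimage $z$ of $(\mu_1+\mu_2)/2$,*

$$g'(z)\ \ge\ \sigma\exp\Big(\frac{(\mu_2-\mu_1)^2}{8\sigma^2}-\frac{q^2}{2}\Big). \tag{4}$$

This implies Theorem 4.1 of the source paper, which assumes gaps of at least $6\sigma$, uses the smallest gap, and has $q^2$ in place of $q^2/2$.

### 4.3 Can the Tails Be Avoided?

One might hope to prove the steepness theorem by finding a point between the modes where the Jacobian exceeds $M$. This is impossible in general, even for well-separated modes.

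**Proposition 4.3.** *Fix $r<\infty$ and $n=h=1$. Place $N=2K+1$ modes at $0,\pm6,\dots,\pm6K$. There is a smooth, strictly increasing $g$ satisfying assumption 2.1 such that*

$$g'(z)\le p(0)\sqrt\pi\,e^9\,(2K+1)\qquad\text{whenever }|g(z)|\le6K+3. \tag{5}$$

Here $M=\delta\sqrt\pi\,e^{36K^2}$, while the right side of (5) is linear in $K$. For large $K$, every point with $g'(z)>M$ is therefore mapped beyond the outermost modes. The use of the tails in theorem 3.1 thus reflects the bound (1) itself.

## 5 Conclusion

The steepness theorem follows from the mean value theorem, because its prior is bounded and its target is not. A separate comparison of small balls explains the exponential form of the bound and locates steep points between the modes. Neither argument requires injectivity. Appendix C discusses the original proof and the scope of these results.

## References

Anonymous. Magnifying the three phases of GAN training — fitting, refining and collapsing. Manuscript under double-blind review, n.d.

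Lawrence C. Evans and Ronald F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

Weiguo Gao and Ming Li. Evolution of discriminator and generator gradients in GAN training: From fitting to collapse. *Transactions on Machine Learning Research*, 2025.

Ian Goodfellow, Jean Pouget-Abadie, Mehdi Mirza, Bing Xu, David Warde-Farley, Sherjil Ozair, Aaron Courville, and Yoshua Bengio. Generative adversarial nets. In *Advances in Neural Information Processing Systems*, volume 27, 2014.

Todd Huster, Jeremy E. J. Cohen, Zinan Lin, Kevin Chan, Charles Kamhoua, Nandi Leslie, Cho-Yu Jason Chiang, and Vyas Sekar. Pareto GAN: Extending the representational power of GANs to heavy-tailed distributions. *arXiv preprint arXiv:2101.09113*, 2021.

Priyank Jaini, Ivan Kobyzev, Yaoliang Yu, and Marcus Brubaker. Tails of Lipschitz triangular flows. In *International Conference on Machine Learning*, 2020.

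Mahyar Khayatkhoei, Maneesh Singh, and Ahmed Elgammal. Disconnected manifold learning for generative adversarial networks. In *Advances in Neural Information Processing Systems*, volume 31, 2018.

Antoine Salmona, Valentin De Bortoli, Julie Delon, and Agnès Desolneux. Can push-forward generative models fit multimodal distributions? In *Advances in Neural Information Processing Systems*, volume 35, 2022.

Edric Tam and David B. Dunson. On the statistical capacity of deep generative models. *arXiv preprint arXiv:2501.07763*, 2025.

Edric Tam, Qingyang Liu, Barbara Engelhardt, and Ray Bai. Intrinsic gradient barriers in pushforward deep generative models. *arXiv preprint arXiv:2610.34484*, 2026.

Ugo Tanielian, Thibaut Issenhuth, Elvis Dohmatob, and Jérémie Mary. Learning disconnected manifolds: A no GAN's land. In *International Conference on Machine Learning*, 2020.

Alexandre Verine, Benjamin Negrevergne, Fabrice Rossi, and Yann Chevaleyre. On the expressivity of bi-Lipschitz normalizing flows. *arXiv preprint arXiv:2107.07232*, 2021.

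## A Additional Literature Review

**Tails of generated distributions.** The closest antecedent of our main proof is Proposition 1 of Huster et al. (2021). It states that a Lipschitz network with almost surely bounded input has almost surely bounded output. We prove the case we need directly. Jaini et al. (2020) and Tam & Dunson (2025) give related obstructions for light-tailed priors and heavy-tailed targets. We know of no earlier application of this idea to the steepness theorem.

**Isoperimetric bounds.** For a standard Gaussian prior and two equally weighted modes, Salmona et al. (2022, Corollary 2) bound the Lipschitz constant below by $(h/\sqrt2)\exp(\Delta^2/(4h^2))$, in our notation. Tam et al. (2026) bound Jacobian integrals over the preimage of a low-probability region, and also treat log-concave priors and approximate transport. Both works rest on isoperimetric inequalities. For $n>1$, the exponent of Salmona et al. is better than that of (3), whose merit is its elementary proof for any number of modes. Our use of bisecting hyperplanes follows theirs.

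**Volume and connectedness.** Inequality (6) below is a pointwise form of a standard consequence of the area formula (Evans & Gariepy, 1992). Verine et al. (2021) compare masses of balls to study bi-Lipschitz flows. The passage from determinants to steepness by Hadamard's inequality is taken from the source paper. The observation that a connected latent space forces samples between modes appears in Khayatkhoei et al. (2018) and Tanielian et al. (2020).

**Steepness in GAN training.** Gao & Li (2025) also use steepness to quantify mode mixture. Our comparisons of statements and proofs concern only the text of Anonymous (n.d.).

## B Proofs to Theorems

### B.1 Infinite Steepness

**Theorem 3.1 (restated).** *If $r<\infty$ and $g\colon\mathcal B_r\to\mathbb R^n$ is differentiable with $g_\#\nu=\hat\mu$, then $\mathcal S(g)=\infty>M$.*

*Proof.* Suppose that $S=\mathcal S(g)$ is finite, and let $g_1$ be the first coordinate of $g$. For $\boldsymbol z\in\mathcal B_r$, the mean value theorem on the segment from $\mathbf 0$ to $\boldsymbol z$ gives

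$$g_1(\boldsymbol z)-g_1(\mathbf 0)\le S\sum_{j=1}^n|z_j|\le nrS.$$

Hence the half-space $H=\{\boldsymbol y: y_1>g_1(\mathbf 0)+nrS\}$ has empty preimage, and $\hat\mu(H)=\nu(g^{-1}(H))=0$. This is impossible, since $\hat f$ is positive everywhere. □

### B.2 The Pointwise Bound

**Proposition 4.1 (restated).** *Under assumption 2.1 with $0<r\le\infty$, inequality (2) holds at every $\boldsymbol z\in\mathcal B_r$.*

*Proof.* Let $J=J_g(\boldsymbol z)$ and let $B$ be the closed unit ball. Fix $\eta>0$ and put $E_\eta=JB+\eta B$. By differentiability at $\boldsymbol z$, for all sufficiently small $\varepsilon>0$ we have $g(\boldsymbol z+\varepsilon B)\subset g(\boldsymbol z)+\varepsilon E_\eta$. Consequently,

$$\nu(\boldsymbol z+\varepsilon B)\le\hat\mu\big(g(\boldsymbol z)+\varepsilon E_\eta\big).$$

Divide by $\varepsilon^n$ and let $\varepsilon\to0$. Continuity of the two densities yields $p(\boldsymbol z)\operatorname{vol}(B)\le\hat f(g(\boldsymbol z))\operatorname{vol}(E_\eta)$. As $\eta\downarrow0$, the compact sets $E_\eta$ decrease to $JB$, whose volume is $|\det J|\operatorname{vol}(B)$. Thus

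$$p(\boldsymbol z)\le\hat f(g(\boldsymbol z))\,|\det J|. \tag{6}$$

The definitions of the densities give

$$p(\boldsymbol z)\ge(2\pi)^{-n/2}e^{-\|\boldsymbol z\|_2^2/2},\qquad \hat f(\boldsymbol y)\le(\pi h^2)^{-n/2}e^{-d(\boldsymbol y)^2/h^2}.$$

Hadamard's inequality bounds $|\det J|$ by the product of the Euclidean lengths of the columns, which is at most $(\sqrt n\,\|J\|_{\max})^n$. Inserting these three estimates into (6) and taking $n$th roots proves (2). □

### B.3 A Steep Point Between Two Modes

**Proposition 4.2 (restated).** *Under assumption 2.1 with $0<r\le\infty$ and $N\ge2$ distinct modes, some $\boldsymbol z\in\mathcal B_r$ with $\|\boldsymbol z\|_2^2\le2n$ is mapped to a point with at least two nearest modes and satisfies (3).*

*Proof.* For $j\ne i$, let $H_{ij}$ be the open half-space of points strictly closer to $\boldsymbol x_i$ than to $\boldsymbol x_j$. The sets $V_i=\bigcap_{j\ne i}H_{ij}$ are open and pairwise disjoint.

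Write $\gamma_k=\mathcal N(\boldsymbol x_k,h^2\boldsymbol I_n/2)$, so that $\hat\mu=\frac1N\sum_k\gamma_k$. Fix $i$ and choose any $j\ne i$. Reflection in the boundary of $H_{ij}$ shows that $\gamma_i(H_{ij})+\gamma_j(H_{ij})=1$. For every other index $k$, we have $\gamma_k(V_i)\le\gamma_k(H_{ik})\le1/2$, because $H_{ik}$ does not contain $\boldsymbol x_k$. Therefore

$$\hat\mu(V_i)\le\frac1N\Big(1+\frac{N-2}{2}\Big)=\frac12.$$

Let $C=\{\boldsymbol z\in\mathcal B_r:\|\boldsymbol z\|_2^2\le2n\}$. A standard Gaussian vector has mean squared norm $n$, so its squared norm exceeds $2n$ with probability strictly less than $1/2$, by Markov's inequality. Conditioning on $\mathcal B_r$ cannot increase this probability. Hence $\nu(C)>1/2$, and $g(C)$ is contained in no single $V_i$.

Since $g(C)$ is connected, it is not contained in the disjoint union of the open sets $V_i$ either. So for some $\boldsymbol z\in C$, the point $g(\boldsymbol z)$ has at least two nearest modes. The triangle inequality gives $d(g(\boldsymbol z))\ge\Delta/2$, and (3) follows from (2). □

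### B.4 The Monotone Generator in One Dimension

**Corollary 4.1 (restated).** *The map $g=\Psi^{-1}\circ\Phi$ satisfies (4) at $z=g^{-1}(m)$, where $m=(\mu_1+\mu_2)/2$.*

*Proof.* The map $g$ is smooth and increasing, and it transports $\mathcal N(0,1)$ to the mixture. By symmetry, the first two components together contribute exactly $1/N$ to $\Psi(m)$. Each remaining component contributes between $0$ and $1/(2N)$. Thus $1/N\le\Psi(m)\le1/2$, which gives $-q\le z\le0$. Now apply (2) with $n=1$, $r=\infty$, $h=\sqrt2\,\sigma$ and $d(m)=(\mu_2-\mu_1)/2$. □

### B.5 Necessity of the Tails

**Proposition 4.3 (restated).** *For $r<\infty$, $n=h=1$ and modes $0,\pm6,\dots,\pm6K$, some smooth, strictly increasing $g$ satisfies assumption 2.1 and (5).*

*Proof.* Let $F$ and $\Psi$ be the CDFs of $\nu$ and $\hat\mu$, and put $g=\Psi^{-1}\circ F$ on $(-r,r)$. This map is smooth and strictly increasing, and it transports $\nu$ to $\hat\mu$. Differentiating $\Psi\circ g=F$ gives $g'(z)=p(z)/\hat f(g(z))$.

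Every $y$ with $|y|\le6K+3$ lies within distance $3$ of a mode, so $\hat f(y)\ge e^{-9}/(N\sqrt\pi)$. Together with $p(z)\le p(0)$, this proves (5). □

## C Discussions

Theorem 3.1 also bypasses two gaps in the printed proof of the steepness theorem. First, that proof arrives at a minimum over the modes, although the statement has a maximum. Second, it treats the coordinatewise CDF map as transporting $\nu$ to the uniform distribution on the cube. For $n\ge2$, the image of the ball under that map misses a neighborhood of each corner. Our proof establishes the statement with the maximum.

The proof in appendix B.1 applies to any prior on a bounded convex open set and any target with an unbounded coordinate, whether or not the two dimensions agree. It gives no conclusion for an untruncated prior, which is covered instead by propositions 4.1 and 4.2.

Like the steepness theorem itself, all our results assume exact transport. For generators that only approximate the target, see Salmona et al. (2022) and Tam et al. (2026).
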